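# Limits of Phase Preservation for $N$-Port Networks under General Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Chen and Qiu proved that connecting $n$-port networks never raises the largest phase or lowers the smallest. This paper determines how far that criterion can be improved. We work at a fixed frequency, with subnetworks whose numerical ranges lie in a common open half plane, and allow ideal transformers and repeated copies. We first find the exact extreme values of every phase of the connected network. For nonreciprocal subnetworks, the known bounds remain sharp for half of the phases. The other bounds are replaced by a formula involving a continuum of new indices, none of which increases under connection. We then prove that no finite set of indices can replace this continuum. For subnetworks with phases in $[-\theta,\theta]$, $\theta<\pi/2$, the best criterion with $m\ge2$ indices locates the attainable driving-point phases with worst-case error
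$$\min\Big\{\theta,\ \frac1m\ln\frac{\pi}{\pi-2\theta}\Big\},$$
up to absolute constants. Over all strictly accretive impedance matrices, the error is exactly $\pi/2$ for every $m\geq2$. On that class, no finite number of indices improves the worst case of the original criterion.

## I. Introduction

A criterion for a large network is scalable if it can be checked on one subnetwork at a time, without knowledge of the wiring. Passivity is the classical example. Matrix phases [2], [3] make it quantitative: Chen, Chen, Chen and Qiu [1] showed that every connection described by a confluence [4] preserves a phase sector. Their criterion stores two numbers per subnetwork at each frequency and combines them by taking a maximum.

How much can be gained by storing more numbers? There is a reason to expect a gain. The confluences in [1] are real, as wires and ideal transformers are, but the proof of phase preservation works equally well for complex ones. For reciprocal networks this loses nothing. For nonreciprocal networks, the predicted sector can be almost a half plane while only one driving-point phase is attainable.

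This paper answers the question at a fixed frequency, for jointly sectorial subnetworks that may be used repeatedly. Theorems III.1–III.3 give an exact scalable criterion, which stores a function of one variable. Theorem IV.1, the main result, gives matching lower and upper bounds for criteria that store $m$ numbers. The lower bound covers all indices that do not increase under connections, with no assumption of continuity or computability.

The closest earlier bounds are [1, Theorem VI.2] and the interlacing inequalities for compressions and Schur complements [2], [3]. Once enough copies are present, interlacing gives the same sector as [1]. Recent compositional bounds [5] combine phase with gain information. The difference between real and complex perturbations is central to the real stability radius [6]. Its angular version was recently computed for complex symmetric sectorial matrices by Khong, Mao, Qiu and Ringh [7]. Those two works concern the singularity of a feedback loop, and we borrow from them the use of the real plane spanned by the real and imaginary parts of a vector. We also use Tellegen's theorem in its Hermitian and bilinear forms [8], Hermitian-symmetric inequalities [9], and a convexity theorem of Polyak [10].

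Section II gives the setting, Section III the exact ranges, and Section IV the limits of finite criteria. Sections V and VI contain examples and conclusions. Proofs are in the appendices.

We write $j=\sqrt{-1}$, $\bar x$ for the entrywise conjugate, and $\|\cdot\|$ for the spectral norm. Also,
$$M_s=\tfrac12(M+M^\top),\qquad M_a=\tfrac12(M-M^\top),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

## II. Preliminaries: Phases and Connections

A network is identified with its impedance matrix at the chosen frequency. Let $\mathcal A$ be the set of complex square matrices, of any size, that are strictly accretive: $Z+Z^*>0$. Connections commute with multiplication by a unimodular scalar. Section III therefore applies, after a rotation, to any finite family whose direct sum is sectorial.

Each $n\times n$ matrix $Z\in\mathcal A$ has a decomposition [2]
$$Z=T^*\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})\,T,\qquad \tfrac\pi2>\phi_1\ge\dots\ge\phi_n>-\tfrac\pi2, \tag{1}$$
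with $T$ nonsingular. The extreme phases $\overline\phi(Z)=\phi_1$ and $\underline\phi(Z)=\phi_n$ are the maximum and minimum of $\angle x^*Zx$ over $x\neq0$.

**Definition II.1.** A *connection* of $Z_1,\dots,Z_p\in\mathcal A$ is a Schur complement
$$C=\big(K(Z_1\oplus\dots\oplus Z_p)K^\top\big)/_{22},$$
where $K$ is real with full row rank. The eliminated block may be empty.

Physically, an ideal transformer with turns matrix $K$ is attached and some of its ports are shorted. This is the representation in [1, Theorem VI.1], with arbitrary numbers of subnetworks and ports. Indeed, once redundant constraint rows are deleted there, the second confluence axiom gives full row rank.

The following lemma is Tellegen's theorem together with a converse.

**Lemma 1.** *Let $Z=Z_1\oplus\dots\oplus Z_p\in\mathcal A$. An $r\times r$ matrix $C$ is a connection of $Z_1,\dots,Z_p$ if and only if it is nonsingular and*
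$$X^*ZX=X^\top ZX=C \tag{2}$$
*for some complex matrix $X$. At most $r$ shorted ports are needed.*

In particular, a connection of connections is a connection.

Let $\mathcal C_r(Z)$ be the set of $r$-port connections of finitely many copies of $Z$. A finite stock of different subnetworks is represented by its direct sum. The *driving-point range* of $Z$ is
$$\mathcal D(Z)=\{\angle z:z\in\mathcal C_1(Z)\}.$$
The criterion of [1] gives $\mathcal D(Z)\subseteq[\underline\phi(Z),\overline\phi(Z)]$.

## III. Exact Phase Ranges under Connections

### A. A Family of Preserved Indices

For a current phasor $x$, the instantaneous power is
$$\tfrac12\operatorname{Re}(x^*Zx)+\tfrac12\operatorname{Re}(x^\top Zx\,e^{2j\omega t}).$$
Phases involve only the form $x^*Zx$. By (2), connections also conserve the pulsating term $x^\top Zx$, so we compare the two.

Put $\mathcal I(Z)=[\overline\phi(Z)-\pi/2,\ \underline\phi(Z)+\pi/2]$. This is the set of $\psi\in(-\pi,\pi]$ for which the Hermitian part $H_\psi$ of $e^{-j\psi}Z$ is positive semidefinite.

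**Definition III.1.** For $\psi\in\mathcal I(Z)$, define $w_\psi(Z)\in[0,\pi/2]$ by
$$\cos w_\psi(Z)=\inf_{x^\top Zx\ne0}\frac{\operatorname{Re}(e^{-j\psi}x^*Zx)}{|x^\top Zx|}. \tag{3}$$
For other $\psi$, put $w_\psi(Z)=+\infty$.

Real vectors show that the infimum is at most one. For a one-port $z$ and $\psi\in\mathcal I(z)$, we have $w_\psi(z)=|\angle z-\psi|$. In the interior of $\mathcal I(Z)$, Takagi's factorization gives
$$\sec w_\psi(Z)=\big\|(H_\psi^{-1/2})^\top Z_s\,H_\psi^{-1/2}\big\|.$$
Note also that $w_{-\psi}(\bar Z)=w_\psi(Z)$.

**Theorem III.1.** *If $C$ is a connection of $Z_1,\dots,Z_p\in\mathcal A$, then for every $\psi$,*
$$w_\psi(C)\le\max_i w_\psi(Z_i)=w_\psi(Z_1\oplus\dots\oplus Z_p).$$

### B. One-Port Connections

These indices account for every restriction on a driving-point impedance.

**Theorem III.2.** *For $Z\in\mathcal A$, we have $\mathcal D(Z)=[\underline\mu(Z),\overline\mu(Z)]$, where*
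$$\underline\mu(Z)=\max_\psi\{\psi-w_\psi(Z)\},\qquad \overline\mu(Z)=\min_\psi\{\psi+w_\psi(Z)\}. \tag{4}$$
*Equivalently,*
$$\mathcal D(Z)=\{\angle x^*Zx:\ x\ne0,\ |x^*Zx|\le|x^\top Zx|\}. \tag{5}$$
*Every $z\ne0$ with $\angle z\in\mathcal D(Z)$ is a connection of two copies of $Z$ with at most one shorted port.*

Lemma 1 and both theorems are proved in Appendix A.

**Remark III.1.** If $Z=Z^\top$, a real congruence diagonalizes $\operatorname{Re}Z>0$ and $\operatorname{Im}Z$ together. Hence $\mathcal D(Z)=[\underline\phi(Z),\overline\phi(Z)]$, and the criterion of [1] is exact for reciprocal networks.

### C. Multiport Connections

The same interval governs connections with any number of external ports.

**Theorem III.3.** *Let $Z\in\mathcal A$ and $1\le k\le r$. Every $C\in\mathcal C_r(Z)$ satisfies*
$$\tfrac12\big(\phi_k(C)+\phi_{r+1-k}(C)\big)\in\mathcal D(Z). \tag{6}$$
*Moreover,*
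$$\max_{C\in\mathcal C_r(Z)}\phi_k(C)=\begin{cases}\overline\phi(Z),&k\le r/2,\\ \overline\mu(Z),&k>r/2,\end{cases}\qquad
\min_{C\in\mathcal C_r(Z)}\phi_{r+1-k}(C)=\begin{cases}\underline\phi(Z),&k\le r/2,\\ \underline\mu(Z),&k>r/2.\end{cases}$$

The proof is in Appendix B. Thus any improvement of [1] for an individual phase, valid for all connections, amounts to a better estimate of $\mathcal D(Z)$.

## IV. Limits of Scalable Criteria

For $0<\theta\le\pi/2$, let $\mathcal A_\theta$ consist of the matrices in $\mathcal A$ with phases in $[-\theta,\theta]$. This class is closed under connections, and $\mathcal A_{\pi/2}=\mathcal A$.

**Definition IV.1.** A *scalable index* is a function $f:\mathcal A_\theta\to\mathbb R\cup\{+\infty\}$ such that $f(C)\le\max_i f(Z_i)$ whenever $C$ is a connection of $Z_1,\dots,Z_p\in\mathcal A_\theta$.

By [1], $\overline\phi$ and $-\underline\phi$ are scalable indices. So is each $w_\psi$. A list $F=(f_1,\dots,f_m)$ of indices confines the driving-point phases to
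$$\mathcal D_F(Z)=\{\angle z:\ z\in\mathcal A_\theta\text{ is a scalar},\ f_k(z)\le f_k(Z)\text{ for all }k\}\supseteq\mathcal D(Z).$$
No valid rule based on the values $F(Z)$ can exclude a point of this set. Indeed, for such a $z$, the stock $Z\oplus z$ has the same index values as $Z$, and it produces $z$.

The least worst-case error with $m$ indices is therefore
$$e_m(\theta)=\inf_F\ \sup_{Z\in\mathcal A_\theta}\ \sup_{\chi\in\mathcal D_F(Z)}\operatorname{dist}\big(\chi,\mathcal D(Z)\big).$$

**Theorem IV.1.** *Let $m\ge2$.*

1. *We have $e_m(\pi/2)=\pi/2$, and the two indices of [1] attain this value.*
2. *There are absolute constants $c_1,c_2>0$ such that, for all $0<\theta<\pi/2$,*
$$c_1\min\Big\{\theta,\frac Lm\Big\}\le e_m(\theta)\le c_2\min\Big\{\theta,\frac Lm\Big\},\qquad L=\ln\frac{\pi}{\pi-2\theta}.$$

*The lower bounds already hold for two-ports $Z$ when $\theta\ge\pi/4$, and for four-ports otherwise.*

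The lower bounds are proved in Appendix C and the upper bounds in Appendix D. The obstruction comes from lossy gyrators,
$$G(\gamma,\delta)=e^{j\gamma}(I\cos\delta+J\sin\delta),\qquad \delta>0,\quad |\gamma|+\delta<\pi/2,$$
whose phases are $\gamma\pm\delta$.

**Proposition IV.1.** *Let $\eta=\pi/2-\theta>0$. For $\eta\le u<\pi/2$, put $G_u=G(u-\eta,\pi/2-u)$. Then $G_u\in\mathcal A_\theta$ and $\mathcal D(G_u)=\{u-\eta\}$. For $u<v<\pi/2$, the range $\mathcal D(G_u\oplus G_v)$ contains the interval with center $v-\eta$ and radius*
$$(1-\sin v)\arcsin\frac{v-u}{v+u}. \tag{7}$$

Each gyrator alone thus produces a single phase. Two gyrators with small but very different losses produce almost every passive phase. Among any number of such gyrators, each needs an index of its own.

## V. Illustrative Examples

**Example 1: an active network with passive driving points.** Consider a balanced two-port $Z=aI+bJ$ that is sectorial. Let $z_+$ and $z_-$ be its eigenvalues for the vectors $e=(1,j)^\top/\sqrt2$ and $\bar e$. For $x=x_+e+x_-\bar e$,
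$$x^*Zx=z_+|x_+|^2+z_-|x_-|^2,\qquad x^\top Zx=(z_++z_-)x_+x_-. \tag{8}$$
With $q=|x_-/x_+|^2$, the inequality in (5) becomes
$$(q-1)\big(q|z_-|^2-|z_+|^2\big)\le0.$$
The endpoints of $\mathcal D(Z)$ are therefore the phases of the series and parallel combinations, $z_++z_-$ and $z_+z_-/(z_++z_-)$.

For $z_+=-1+2j$ and $z_-=2$, the sector of [1] is approximately $[0^\circ,116.6^\circ]$. The exact range is approximately $[53.1^\circ,63.4^\circ]$. This network is active, yet every one-port built from its copies has positive resistance at the given frequency.

**Example 2: the obstruction.** Take $\eta=u=0.01^\circ$ and $v=1^\circ$ in Proposition IV.1. Copies of $G_u$ yield only the phase $0^\circ$, and copies of $G_v$ yield only $0.99^\circ$. Two copies of each yield every phase in $[-76^\circ,78^\circ]$.

These are values of ordinary dynamic networks. For $\gamma\ge0$, the matrix $G(\gamma,\delta)$ is the value at $s=j$ of
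$$\frac{1+\kappa s}{\kappa+s}\,(I\cos\delta+J\sin\delta),\qquad \kappa=\tan\Big(\frac\pi4+\frac\gamma2\Big).$$
This network is stable and passive, with phases in $[-\gamma-\delta,\gamma+\delta]$ at all frequencies.

## VI. Conclusion

Conservation of pulsating power determines the exact extreme values of every phase obtainable from a jointly sectorial stock of subnetworks. The resulting criterion is scalable but needs infinitely many indices. With $m$ indices, the optimal error has order $1/m$ on each fixed sector narrower than a half plane. On the whole open half plane, the criterion of [1] is already optimal in the worst case among criteria with finitely many indices. The joint range of the phase vector, and criteria that couple different frequencies, are not determined here.

## Appendix A

*Proof of Lemma 1.* Let $M=KZK^\top$ and $C=M/_{22}$. The block $M_{22}$ is invertible because $M\in\mathcal A$. Put
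$$X=K^\top\begin{bmatrix}I\\-M_{22}^{-1}M_{21}\end{bmatrix},\qquad\text{so that}\qquad KZX=\begin{bmatrix}C\\0\end{bmatrix}.$$
Since $K$ is real, (2) follows. As $X$ has full column rank, $C\in\mathcal A$.

Conversely, assume (2) and write $X=A+jB$ with $A,B$ real. Then $A^\top ZX=C$ and $B^\top ZX=0$. Let the rows of $K_2$ be a basis of the row space of $B^\top$, so there are at most $r$ of them. Put $K=\left[\begin{smallmatrix}A^\top\\K_2\end{smallmatrix}\right]$. Then $KZX=\left[\begin{smallmatrix}C\\0\end{smallmatrix}\right]$.

If $y_1^\top A^\top+y_2^\top K_2=0$, multiplication by $ZX$ gives $y_1^\top C=0$. Hence $y_1=0$ and then $y_2=0$, so $K$ has full row rank. Finally, $X=K^\top\left[\begin{smallmatrix}I\\N\end{smallmatrix}\right]$ for some $N$. Thus $KZK^\top\left[\begin{smallmatrix}I\\N\end{smallmatrix}\right]=\left[\begin{smallmatrix}C\\0\end{smallmatrix}\right]$, which says that $C$ is the Schur complement. ∎

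*Proof of Theorem III.1.* We may assume that $w=\max_iw_\psi(Z_i)$ is finite. By (2), $\psi\in\mathcal I(C)$. Given $y$, split $Xy$ into blocks $x_i$. Then
$$\operatorname{Re}(e^{-j\psi}y^*Cy)=\sum_i\operatorname{Re}(e^{-j\psi}x_i^*Z_ix_i)\ge\cos w\sum_i|x_i^\top Z_ix_i|\ge\cos w\,|y^\top Cy|.$$
This proves the inequality. The equality follows because the direct sum is a connection of the $Z_i$, and each $Z_i$ is a connection of the direct sum. ∎

We use the following result [10, Theorem 2.1]. *If three real quadratic forms on $\mathbb R^d$, $d\ge3$, have a positive definite linear combination, then their joint range is a closed convex cone.*

*Proof of Theorem III.2.* The case $n=1$ is immediate, so let $n\ge2$. The pairs $(\psi,w)\in\mathcal I(Z)\times[0,\pi/2]$ with $w\ge w_\psi(Z)$ form a compact set. Hence the extrema in (4) exist. The endpoints of $\mathcal I(Z)$ give $\underline\mu\ge\underline\phi$ and $\overline\mu\le\overline\phi$. We prove three inclusions.

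First, Theorem III.1 gives $|\angle z-\psi|\le w_\psi(Z)$ for $z\in\mathcal C_1(Z)$. Thus $\mathcal D(Z)\subseteq[\underline\mu,\overline\mu]$.

Second, let $\chi\in[\underline\mu,\overline\mu]$. Since $\operatorname{Re}x^*Zx$ is positive definite on $\mathbb C^n\cong\mathbb R^{2n}$, the set
$$\Gamma=\{(x^*Zx,\operatorname{Re}x^\top Zx):x\in\mathbb C^n\}\subset\mathbb C\times\mathbb R$$
is a closed convex cone. Suppose that $(e^{j\chi},1)\notin\Gamma$. Separation gives $c\in\mathbb C$ and $\rho\in\mathbb R$ with
$$\operatorname{Re}(\bar c\,x^*Zx)\ge\rho\operatorname{Re}x^\top Zx\quad\text{for all }x,\qquad \operatorname{Re}(\bar c\,e^{j\chi})<\rho.$$
Multiplying $x$ by unimodular scalars strengthens the first inequality to $\operatorname{Re}(\bar c\,x^*Zx)\ge|\rho||x^\top Zx|$. If $c=0$, then $\rho>0$, and a nonzero real $x$ gives a contradiction. So we may normalize $c=e^{j\psi}$ with $\psi\in\mathcal I(Z)$. Then
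$$\cos w_\psi(Z)\ge\rho>\cos(\chi-\psi),$$
contrary to $|\chi-\psi|\le w_\psi(Z)$. Hence $(e^{j\chi},1)\in\Gamma$, and $\chi$ belongs to the right side of (5).

Third, let $\angle z$ belong to the right side of (5). After multiplying the corresponding $x$ by a scalar, we have $x^*Zx=z$ and $x^\top Zx=\tau z$ with $\tau\ge1$. Choose $\xi$ with $\cos2\xi=1/\tau$ and put $y=(x\cos\xi,\ jx\sin\xi)$. Then
$$y^*(Z\oplus Z)y=y^\top(Z\oplus Z)y=z.$$
Lemma 1 with $r=1$ completes the proof. ∎

## Appendix B

*Proof of Theorem III.3.* Connections commute with complex conjugation, so it suffices to treat the upper bounds and the maxima.

Apply (1) to $C$, and let $E_i$ be the span of the first $i$ columns of $T^{-1}$. Every nonzero $x\in E_i$ satisfies $\angle x^*Cx\ge\phi_i(C)$. To prove (6), we may assume $k\le l:=r+1-k$. Since $k+l>r$, there is $x\ne0$ with $x\in E_k$ and $\bar x\in E_l$.

If $x$ is a multiple of a real vector $a$, then $a^\top Ca\in\mathcal C_1(Z)$. Thus $\phi_l(C)\le\phi_k(C)\le\overline\mu(Z)$.

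Otherwise, put $P=[\operatorname{Re}x\ \ \operatorname{Im}x]$ and $B=P^\top CP\in\mathcal C_2(Z)$. The complex range of $P$ contains $x$ and lies in $E_l$. Hence $\phi_1(B)\ge\phi_k(C)$ and $\phi_2(B)\ge\phi_l(C)$. From $\det B=B_{22}\cdot(B/_{22})$ we obtain
$$\phi_1(B)+\phi_2(B)=\angle B_{22}+\angle(B/_{22})\le2\overline\mu(Z).$$
The equality holds because both sides lie in $(-\pi,\pi)$ and agree modulo $2\pi$. The inequality holds because both scalars belong to $\mathcal C_1(Z)$. This proves (6).

If $k>r/2$, then $k\ge r+1-k$, and (6) gives $\phi_k(C)\le\overline\mu(Z)$. The connection $e^{j\overline\mu(Z)}I_r$ attains this bound.

If $k\le r/2$, the bound $\overline\phi(Z)$ follows from (2). Choose $x$ with $\angle x^*Zx=\overline\phi(Z)$. There is a real two-column matrix $P$ of rank two whose complex range contains $(x,0)$. The two-port $P^\top(Z\oplus Z)P$ has largest phase $\overline\phi(Z)$. The direct sum of $\lfloor r/2\rfloor$ copies of it, with an element of $\mathcal C_1(Z)$ added if $r$ is odd, attains the bound. ∎

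## Appendix C

We first give a real form of the index. The calculation parallels the scaling of real and imaginary parts in [6].

**Lemma 2.** *Let $\psi\in\mathcal I(Z)$ and $e^{-j\psi}Z=R+jY$, with $R,Y$ real and $R_s>0$. For $v\in[0,\pi/2]$,*
$$w_\psi(Z)\le v\iff\big\|R_s^{-1/2}(Y_s\cos v+Y_a)R_s^{-1/2}\big\|\le\sin v.$$

*Proof.* Since $x$ may be multiplied by unimodular scalars, the left side is equivalent to
$$\operatorname{Re}\,x^*(R+jY)x-\cos v\,\operatorname{Re}\,x^\top(R+jY)x\ge0\quad\text{for all }x.$$
For $x=a+jb$, this expression equals
$$(1-\cos v)\,a^\top R_sa+(1+\cos v)\,b^\top R_sb+2b^\top(Y_s\cos v+Y_a)a.$$
It is nonnegative for all real $a,b$ exactly when the norm inequality holds. ∎

For $G(\gamma,\delta)$, the norm inequality reads $\tan^2(\psi-\gamma)(\cos^2v+\tan^2\delta)\le\sin^2v$. Solving it gives
$$\sin w_\psi\big(G(\gamma,\delta)\big)=\frac{|\sin(\psi-\gamma)|}{\cos\delta},\qquad|\psi-\gamma|\le\frac\pi2-\delta. \tag{9}$$

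*Proof of Proposition IV.1.* The phases of $G_u$ are $\theta$ and $2(u-\eta)-\theta$, so $G_u\in\mathcal A_\theta$. By (9), its index vanishes at $\psi=u-\eta$. Hence $\mathcal D(G_u)=\{u-\eta\}$.

Let $w=w_\psi(G_u\oplus G_v)$ be finite and put $t=\psi+\eta$. Theorem III.1 and (9) give
$$|\sin(t-u)|\le\sin u\sin w,\qquad|\sin(t-v)|\le\sin v\sin w,\qquad|t-v|\le v.$$
Since $\sin(v-u)\le|\sin(t-u)|+|\sin(t-v)|$,
$$\sin w\ge\frac{\sin(v-u)}{\sin u+\sin v}=\frac{\sin\frac{v-u}2}{\sin\frac{v+u}2}\ge\frac{v-u}{v+u}.$$
Concavity of the sine gives $\sin v\sin w\le\sin(w\sin v)$, so $|t-v|\le w\sin v$. Therefore $[\psi-w,\psi+w]$ contains the interval with center $v-\eta$ and radius (7). This holds for every $\psi$ with finite index, and (4) finishes the proof. ∎

**Lemma 3.** *Let $\varepsilon>0$ and $Z_0,\dots,Z_m\in\mathcal A_\theta$ satisfy*
$$\overline\mu(Z_i\oplus Z_l)\ge\max\{\overline\mu(Z_i),\overline\mu(Z_l)\}+\varepsilon\qquad(i\ne l).$$
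*Then every list of $m$ scalable indices has error at least $\varepsilon$ at some $Z_i$.*

*Proof.* Put $z_i=e^{j(\overline\mu(Z_i)+\varepsilon)}$. Driving-point ranges are intervals, so $z_i\in\mathcal C_1(Z_i\oplus Z_l)$ for every $l\ne i$. Suppose that all $m+1$ errors are below $\varepsilon$. Then for each $i$, some index $f$ in the list has $f(z_i)>f(Z_i)$.

Two networks $Z_i,Z_l$ must use the same index $f$. Label them so that $f(Z_l)\le f(Z_i)$. Scalability gives $f(z_i)\le\max\{f(Z_i),f(Z_l)\}=f(Z_i)$, a contradiction. ∎

*Proof of the lower bounds in Theorem IV.1.*

**(i) Wide sectors.** Let $\pi/4\le\theta<\pi/2$, so that $L=\ln(\pi/(2\eta))$. Take the gyrators $G_{u_i}$ with
$$u_i=\eta\,e^{iL/(2m)},\qquad i=0,\dots,m.$$
The largest parameter is $\sqrt{\pi\eta/2}<\pi/2$. Proposition IV.1 and Lemma 3 give
$$e_m(\theta)\ge\Big(1-\sin\sqrt{\pi\eta/2}\Big)\arcsin\Big(\tanh\frac L{4m}\Big). \tag{10}$$
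The first factor exceeds $0.1$, and the second is at least $0.24\min\{1,L/m\}$. This proves the lower bound in this range.

The same networks belong to $\mathcal A_{\pi/2}$. Thus Lemma 3 also bounds $e_m(\pi/2)$ below by the right side of (10). Letting $\eta\to0$ gives $e_m(\pi/2)\ge\pi/2$.

**(ii) Narrow sectors.** Let $\theta\le\pi/4$ and $\delta=\theta/2$. For $i=0,\dots,m$, define
$$t_i=\frac{(i+1)\delta}{m+1},\qquad\rho_i=\frac{\sin t_i}{\sin(t_i+\theta)},\qquad\gamma_i=t_i-\arccos(\cos\delta\cos t_i).$$
Then $0<\rho_i\le\sin\delta/\sin3\delta\le1/2$ and $-\delta\le\gamma_i\le0$. Hence
$$Z_i=e^{-j\theta}\Big(I+j\sqrt{1-\rho_i^2}\,J\Big)\oplus G(\gamma_i,\delta)\in\mathcal A_\theta.$$

Write $\psi=t-\pi/2$. By (8) and the arithmetic-geometric mean inequality, the first block has $\cos w_\psi=\rho_i\cos(\psi+\theta)$. Wherever finite, its value of $\psi+w_\psi$ is therefore
$$p_i(t)=t-\arcsin\big(\rho_i\sin(t+\theta)\big).$$
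We have $p_i(t_i)=0$ and $p_i'\ge1-\rho_i\ge1/2$.

For the second block, the index is infinite when $t<\gamma_i+\delta$. On $[\gamma_i+\delta,t_i]$, formula (9) shows that $\psi+w_\psi$ equals
$$q_i(t)=t-A(t-\gamma_i),\qquad A(\tau)=\arccos\frac{\cos\tau}{\cos\delta}.$$
Here $q_i(t_i)=0$ and $A\le t_i\le\delta$. Thus $A'=(1+\tan^2\delta/\sin^2A)^{1/2}\ge\sqrt2$, and $q_i(t)\ge(\sqrt2-1)(t_i-t)$.

Taking $t=t_i$ in (4) gives $\overline\mu(Z_i)\le0$. Now let $i<l$, and let $w_\psi(Z_i\oplus Z_l)$ be finite. If $t\ge(t_i+t_l)/2$, then $p_i(t)\ge(t_l-t_i)/4$. Otherwise $q_l(t)\ge(t_l-t_i)/5$. Hence $\overline\mu(Z_i\oplus Z_l)\ge(t_l-t_i)/5$, and Lemma 3 gives
$$e_m(\theta)\ge\frac{\theta}{10(m+1)}.$$
Since $L\le\theta$ in this range, the proof is complete. ∎

## Appendix D

Fix $Z\in\mathcal A_\theta$ and abbreviate $w_\psi=w_\psi(Z)$. The upper bounds come from sampling this function, for which we need two estimates.

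**Lemma 4.** *If $\psi,\psi+\ell\in\mathcal I(Z)$, $0<|\ell|\le\pi/2$ and $0\le\kappa\le1$, then $w_{\psi+\kappa\ell}\le w_\psi+32\kappa$.*

*Proof.* By conjugation, assume $\ell>0$. Put $d=\kappa\ell$ and $w=w_\psi$. Since $w_{\psi+d}\le\pi/2$, we may assume $\kappa\le1/20$.

Suppose that $w\ge\pi/6$. The identity $e^{-jd}\sin\ell=\sin(\ell-d)+e^{-j\ell}\sin d$ and $H_{\psi+\ell}\ge0$ give $H_{\psi+d}\ge(1-\kappa)H_\psi$. Thus $\cos w_{\psi+d}\ge(1-\kappa)\cos w$, which implies $w_{\psi+d}\le w+2\kappa$.

Suppose that $w<\pi/6$, and write $e^{-j\psi}Z=R+jY$. Real vectors in (3) show that $R_s>0$. A real congruence leaves all indices unchanged, so assume $R_s=I$. By Lemma 2, $\|Y_s\cos w+Y_a\|\le\sin w$. Taking symmetric and skew parts, and then convex combinations, gives
$$\|Y_s\|\le0.58,\qquad\|Y_a\|\le\sin w\le\tfrac12,\qquad\|Y_s\cos v+Y_a\|\le\sin w\quad(w\le v\le\pi/2).$$

The matrix
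$$H_{\psi+\ell}=(I\cos\ell+Y_s\sin\ell)+j(Y_a\cos\ell-R_a\sin\ell)$$
is positive semidefinite, so its imaginary part has norm at most that of its real part. Hence $\|R_a\|\sin\ell\le1.5\cos\ell+0.58\sin\ell\le2$, and $\|R_a\|\le\pi/\ell$.

Put $\tau=\tan d\le1.01\kappa\ell$. Up to a positive factor, $e^{-j(\psi+d)}Z$ equals $R'+jY'$ with $R'=R+\tau Y$ and $Y'=Y-\tau R$. For $w\le v\le\pi/2$,
$$R'_s\ge(1-\kappa)I,\qquad\|Y'_s\cos v+Y'_a\|\le\sin w+\tau(1+\pi/\ell)\le\sin w+5\kappa.$$
Choose $v$ with $\sin v=\sin w+6\kappa\le0.8$. Then $(1-\kappa)\sin v\ge\sin w+5\kappa$. Lemma 2 gives $w_{\psi+d}\le v\le w+10\kappa$. ∎

**Lemma 5.** *Let $\theta\le\pi/32$. The function $g(\psi)=\psi+w_\psi$ is Lipschitz on $\mathcal I_0=[8\theta-\pi/2,-8\theta]$. Almost everywhere on this interval,*
$$g'(\psi)\ge-h(\psi),\qquad h(\psi)=\frac{\sin^22\theta}{\cos^2(|\psi|+\theta)\sin^2(|\psi|-\theta)}.$$
*Moreover, $\int_{\mathcal I_0}h\le3\theta$.*

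*Proof.* The interval $\mathcal I_0$ lies in the interior of $\mathcal I(Z)$, so Lemma 4 gives the Lipschitz property. Fix a point of differentiability, and put $H=H_\psi>0$ and $w=w_\psi$. Since $g(\psi)\ge\overline\mu(Z)\ge-\theta$, we have $|\psi|-\theta\le w<\pi/2$.

Choose $x$ attaining (3), normalized by $x^*Hx=1$ and $x^\top Zx=\sigma:=\sec w$. Write $s=e^{-j\psi}x^*Zx=1+jk$. The function
$$t\mapsto\operatorname{Re}(e^{-jt}s)\cos w-\cos w_{\psi+t}$$
is nonnegative near zero and vanishes at zero. Differentiating gives $g'(\psi)=1-k\cot w$.

The tangents of the phases of $e^{-j\psi}Z$, and also $k$, lie in $[\tan(|\psi|-\theta),\tan(|\psi|+\theta)]$. Let $\varepsilon$ be the length of this interval. Then $e^{-j\psi}Z=sH+jE$ with $E$ Hermitian, and
$$x^*Ex=0,\qquad-\varepsilon H\le E\le\varepsilon H,\qquad\frac\varepsilon{|s|}\le\frac{\sin2\theta}{\cos(|\psi|+\theta)}\le\frac{\sin2\theta}{\sin7\theta}\le\frac12.$$

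The real quadratic form $\sigma y^*Hy-\operatorname{Re}y^\top Z_sy$ is nonnegative and vanishes at $x$. Therefore $y^\top Z_sx=\sigma x^*Hy$ for every $y$. Write $\bar x=cx+y_0$ with $x^*Hy_0=0$, and put $b=(y_0^*Hy_0)^{1/2}$. Taking $y=\bar x$ gives
$$\begin{aligned}2\sigma|c|&=|x^*Zx+\bar x^*Z\bar x|\\&\ge|s|(1+|c|^2+b^2)-\varepsilon(2|c|b+b^2)\\&\ge|s|+\big(|s|-2\varepsilon^2/|s|\big)|c|^2.\end{aligned}$$
The last step uses $\varepsilon\le|s|/2$ and minimizes over $b$. In particular $c\ne0$, and the arithmetic-geometric mean inequality gives $\sigma^2\ge|s|^2-2\varepsilon^2$. That is, $k^2\le\tan^2w+2\varepsilon^2$. Hence
$$g'(\psi)\ge-\varepsilon^2\cot^2w\ge-\varepsilon^2\cot^2(|\psi|-\theta)=-h(\psi).$$

Finally, put $\alpha=\pi/2-|\psi|-\theta$ and $\beta=|\psi|-\theta$, both at least $7\theta$. Then
$$h=\tan^2(2\theta)(\cot\alpha+\cot\beta)^2\le2\tan^2(2\theta)(\alpha^{-2}+\beta^{-2}).$$
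Its integral is at most $4\tan^2(2\theta)/(7\theta)\le3\theta$. ∎

*Proof of the upper bounds in Theorem IV.1.*

**(i) The two phase indices.** For $F=(\overline\phi,-\underline\phi)$, we have $\mathcal D_F(Z)=[\underline\phi(Z),\overline\phi(Z)]$. By (6), its midpoint lies in $\mathcal D(Z)$. Thus $e_m(\theta)\le\theta$ for $m\ge2$, which completes part 1. It remains to prove $e_m(\theta)=O(L/m)$ with an absolute constant.

**(ii) The range $\pi/32\le\theta<\pi/2$.** Put $\eta=\pi/2-\theta$, $q=\lfloor(m-1)/2\rfloor$ and $\lambda=\ln(\pi/\eta)/(q+1)$. We show that $e_m(\theta)\le68\lambda$. By (i), we may assume $\lambda\le1/2$. Let $F$ consist of the indices $w_{\psi'}$ at the at most $m$ points
$$\psi'=\pm\eta(e^{k\lambda}-1),\qquad k=0,\dots,q.$$

For every $Z\in\mathcal A_\theta$, we have $[-\eta,\eta]\subseteq\mathcal I(Z)\subseteq[\eta-\pi,\pi-\eta]$. Given $\psi\in\mathcal I(Z)$, there is therefore a sample point $\psi'$ between $0$ and $\psi$ with
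$$|\psi-\psi'|\le\lambda(|\psi|+\eta)\le\pi\lambda.$$
Apply Lemma 4 with $|\ell|=(|\psi|+\eta)/2$, directed toward zero. It gives $w_{\psi'}\le w_\psi+64\lambda$.

Every $\chi\in\mathcal D_F(Z)$ satisfies $|\chi-\psi'|\le w_{\psi'}$, and hence $|\chi-\psi|\le w_\psi+68\lambda$. Since $\psi$ was arbitrary, (4) yields
$$e_m(\theta)\le68\lambda\le136\,(L+\ln2)/m.$$
This is $O(L/m)$ because $L\ge1/16$.

**(iii) The range $\theta\le\pi/32$.** By (i), and since $L\ge2\theta/\pi$, it suffices to prove $e_m(\theta)=O(\theta/m)$ for $m\ge12$. Put $q=\lfloor m/6\rfloor-1\ge m/18$.

A minimizer $\psi^\star$ of $g(\psi)=\psi+w_\psi$ lies in $[-\pi/2-\theta,\theta]$. This interval consists of $\mathcal I_0$ and two end intervals of length $9\theta$. Divide each end interval into $q$ equal parts, and divide $\mathcal I_0$ into $q$ parts with equal integrals of $h$. Let $F$ consist of the indices at the endpoints of all these parts and at their negatives. There are at most $6(q+1)\le m$ such points, and they do not depend on $Z$.

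If $\psi^\star\in\mathcal I_0$, take the nearest division point $\psi'\le\psi^\star$. Lemma 5 gives $g(\psi')\le\overline\mu(Z)+3\theta/q$.

Otherwise, take the nearest division point $\psi'\ge\psi^\star$. Since $\psi^\star+1\le\pi/2-\theta$, Lemma 4 applies with $\ell=1$ and $\kappa=\psi'-\psi^\star\le9\theta/q<1$. It gives $g(\psi')\le\overline\mu(Z)+297\theta/q$.

Every $\chi\in\mathcal D_F(Z)$ satisfies $\chi\le g(\psi')$. The same argument for $\bar Z$ bounds $\chi$ from below. Hence $e_m(\theta)\le297\theta/q=O(\theta/m)$. ∎
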